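# Schrödinger's bridges with first-arrival marginals: convexity of the target and continuity of the noiseless control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eldesoukey and Georgiou extended Schrödinger's bridge problem on graphs to marginals that prescribe where and when a walker is first absorbed. They left its continuous counterpart, the landing of a probe, for future work. We study landing for Brownian particles outside a smooth compact body $K\subset\mathbb R^d$, and ask whether the optimal control at launch remains continuous as the noise vanishes. The initial density is bounded, and locally bounded below, on an arbitrary bounded open set away from $K$. The arrival density is bounded, is locally bounded below on the whole surface up to a deadline, and has finite transport cost. For $d=2,3$ we prove that if $K$ is convex with positive curvature, then the launch controls converge locally uniformly to a continuous field. This holds although mass bound for the far side must slide along the surface, where the transport cost is neither smooth nor twisted. For such $K$ in any dimension, the direction of launch is continuous, and the landing map is a homeomorphism on the set of non-grazing launches. Conversely, every non-convex body admits smooth positive data for which the direction of launch jumps and the feedback gains diverge.

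## I. Introduction

Schrödinger's question of 1931, on the most likely evolution of diffusing particles between two observed distributions [2], is now a basic tool for steering uncertain systems [3]. Its usefulness at small noise rests on two facts. The bridge converges to quadratic optimal transport [4], [5], [6]. Moreover, the limiting control is a continuous function of the initial state when the densities are bounded above and below and the terminal one has convex support [7]. Without the second fact, arbitrarily close agents may receive very different commands.

In [1], Eldesoukey and Georgiou replaced the terminal marginal by marginals of first-arrival times at the absorbing vertices of a graph, and showed that the optimal law is again Markov. One of their motivations, the landing of a space probe at a random time, lies outside the discrete setting and was postponed. The sequel [8] treats diffusions killed at a finite rate and names the noiseless limit as a direction for future work. Conditioning on a hitting-time law is studied in [9], [10], and bridges of killed diffusions in [11]. On the deterministic side, transport with free end times appears in [12], transport with constraints on crossing times in [13], and the existence of maps around obstacles in [14], [15]. We know of no counterpart of the second fact for first-arrival marginals.

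The present work provides one for Brownian particles controlled through their drift. The answer depends on the shape of the target. In dimensions two and three, positive curvature makes the noiseless launch control continuous for all admissible data, whatever the shape of the initial cloud. In higher dimensions the same holds, except possibly for the speed of particles that graze the target. For non-convex targets, continuity fails for some smooth data. Convex targets whose curvature vanishes somewhere are not covered.

The regularity theory for general costs [16], [17], [19] does not yield the positive result, because the target is also an obstacle. A particle assigned to the far side meets the surface tangentially and then slides along it. Its initial velocity no longer determines its destination, so the twist condition fails, in general on a set of positive mass. We get around this by *unrolling* each shortest path onto a tangent line. This shows that the concavity property known as nonnegative cross-curvature [18] holds globally, shadow included, with a strict gain whenever the direction of launch varies. Jumps in direction are then excluded by Loeper's volume comparison [17]. Jumps in speed produce no such gain. For direct arrivals we exclude them by a local form of the method of sections [7], [19], and for grazing arrivals by a separate estimate at the horizon. The counterexample adapts an idea of Loeper [17].

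Section II motivates the problem with flat ground. Section III fixes notation, and Section IV identifies the noiseless limit. Section V proves the central result, Theorem V.1. Section VI treats non-convex targets, and Section VII concludes.

## II. Landing on Flat Ground

Write $x=(x',x_d)$, and let a Brownian particle of variance $\varepsilon$ start above the plane $\{x_d=0\}$. It first arrives at the point $y$ at time $t$ with density
$$
\frac{x_d}{t}\,(2\pi\varepsilon t)^{-d/2}\,e^{-|x-y|^2/(2\varepsilon t)} .
$$
Up to a factor depending only on $x$ and a factor depending only on $(y,t)$, this equals $e^{\mathbf x\cdot\mathbf y/\varepsilon}$, where
$$
\mathbf x=(x',-|x|^2/2),\qquad \mathbf y=(y'/t,\,1/t).
$$
Such factors are absorbed by the Sinkhorn scalings. In these coordinates, landing on flat ground is therefore exactly the static form of the classical bridge problem.

If the ground is bent to $y_d=-g(y')$, the exponent for straight flight acquires the extra term $-x_d\,g(y')/t$. The factor $-x_d$ is a convex function of $\mathbf x$. The factor $g(y')/t$ is convex in $\mathbf y$ on a hill and concave in a valley. A product of two convex functions is the structure of the convex-graph example of Ma, Trudinger and Wang [16]. This suggests that hills preserve continuity and valleys destroy it. The computation is only local, however, and ignores the far side of the hill.

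## III. Notation and Rudiments on Optimal Transport

Let $d\ge2$. The *target* $K$ is the closure of a bounded connected open set with $C^\infty$ boundary, and $\Omega=\mathbb R^d\setminus K$ is connected. The outer unit normal of $K$ is $n$. We call $K$ *strongly convex* if it is convex and all principal curvatures of $\partial K$ are positive. The letters $C$ and $b$ denote large and small positive constants, which may change from line to line.

Fix a deadline $\tau>0$. Let $\Sigma=\partial K\times(0,\tau]$, with points $Y=(y,t)$ and the product of surface and Lebesgue measure. Let $U$ be a bounded open set with $\overline U\subset\Omega$. Probability densities $\mu$ on $U$ and $\nu$ on $\Sigma$ are *admissible* if

- both are bounded;
- both are bounded away from zero on compact subsets of $U$ and $\Sigma$, respectively;
- $\int t^{-1}d\nu<\infty$.

The set $U$ need not be convex or connected.

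Let $L(x,y)$ be the length of a shortest path in $\overline\Omega$. The least energy needed to reach $y$ at time $t$ is
$$
c(x,Y)=\frac{L(x,y)^2}{2t}.
$$
A *launch velocity* of $(x,Y)$ is the initial velocity of a shortest path from $x$ to $y$, run at constant speed in time $t$.

We record two elementary inequalities. First, suppose $v$ is a launch velocity and $x+[0,t']v\subset\Omega$. Replacing this segment by the one that starts at $x+\xi$ gives, for small $\xi$,
$$
c(x+\xi,Y)\le c(x,Y)-v\cdot\xi+\frac{|\xi|^2}{2t'} .\tag{1}
$$
Second, suppose $B(x_0,4r)\subset\Omega$. Cover $B(x_0,2r)$ by finitely many balls $B_1,\dots,B_N\subset B(x_0,3r)$ of radius $r/4$. For every $x\in B(x_0,r)$ and $Y\in\Sigma$ there is an $i$ such that
$$
c(z,Y)\le c(x,Y)-b/t\qquad\text{for all }z\in B_i,\tag{2}
$$
where $b$ depends only on $r$. Indeed, take a ball containing the point at distance $r$ from $x$ along a shortest path. Then $L(z,y)\le L(x,y)-r/2$ on that ball.

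**Problem III.1.** Given admissible $\mu,\nu$, determine $\mathcal W=\min\int c\,d\pi$ over the couplings $\pi$ of $\mu$ and $\nu$. □

The cost is continuous and $0\le c\le C/t$. By Kantorovich duality [20, Thm. 5.10] there are potentials $\varphi\in L^1(\mu)$ and $\psi\in L^1(\nu)$ with
$$
\varphi(x)=\inf_{Y\in\Sigma}\,[c(x,Y)-\psi(Y)],\qquad \psi(Y)=\inf_{x\in\overline U}\,[c(x,Y)-\varphi(x)],
$$
such that every optimal plan is concentrated on the closed set $\{\varphi+\psi=c\}$. The function $\varphi$ is bounded above on $\overline U$, so $\psi$ is finite and locally Lipschitz.

If $\varphi(x_0)+\psi(Y)=c(x_0,Y)$, we call each of $x_0$ and $Y$ a *contact* of the other. When $\varphi(x_0)$ is finite, this is equivalent to
$$
\varphi(x)-\varphi(x_0)\le c(x,Y)-c(x_0,Y)\qquad\text{for all }x\in\overline U.\tag{3}
$$
We will often use *mass balance*. If all contacts of the points of $E\subset U$ lie in $E'\subset\Sigma$, then $\mu(E)\le\nu(E')$. The same holds with the two sides exchanged.

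**Proposition III.1.** The potential $\varphi$ is locally semiconcave in $U$. Every $x\in U$ has a contact. The set $\mathcal V(x):=-\partial^+\varphi(x)$, where $\partial^+$ is the superdifferential, is the convex hull of the launch velocities from $x$ to its contacts. □

*Proof.* Take $B(x_0,4r)\subset U$ and points $z_i\in B_i$ at which $\varphi$ is finite. By (2), for $x\in B(x_0,r)$,
$$
c(x,Y)-\psi(Y)\ge\min_i\varphi(z_i)+b/t .
$$
Hence the infimum defining $\varphi(x)$ is attained, at times bounded away from zero. By (1) and (3), $\varphi$ is semiconcave near $x_0$, and launch velocities to contacts belong to $\mathcal V(x)$. Limits of such velocities are again launch velocities to contacts. The superdifferential of a semiconcave function is the convex hull of its limiting gradients [21, Thm. 3.3.6], which completes the proof. ∎

Every optimal plan therefore launches almost every $x$ with velocity
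$$
v(x)=-\nabla\varphi(x).
$$
In particular, $v$ does not depend on the choice of potentials. We call it the *noiseless control*. The map $\mathcal V$ is locally bounded and has closed graph. So $v$ is continuous on any open set where $\mathcal V$ is single-valued.

## IV. On the Noiseless Limit of Posteriors

### A. The Bridge Problem with First-Arrival Marginals

Let $R_\varepsilon$ be the law of $X_t=X_0+\sqrt\varepsilon\,W_t$, with $X_0\sim\mu$, stopped at its first arrival $T$ in $K$. Relative entropy is denoted by $\mathbb D$.

**Problem IV.1.** Minimize $\mathbb D(P\,\|\,R_\varepsilon)$ over the laws $P$ under which $X_0\sim\mu$ and $(X_T,T)\sim\nu$. □

By Girsanov's theorem, $\varepsilon\,\mathbb D(P\|R_\varepsilon)$ is the expected energy $\frac12\int_0^T|u|^2dt$ of the drift $u$ that produces $P$. Let $k(x;y,t)$ be the first-arrival density of standard Brownian motion. The first-arrival density of the prior is then $k_\varepsilon(x,Y)=\varepsilon k(x;y,\varepsilon t)$. Put $c_\varepsilon=-\varepsilon\log k_\varepsilon$. The first estimate below is a form of Varadhan's formula [22].

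**Proposition IV.1.** For $x$ in a compact subset of $\Omega$, $Y\in\Sigma$ and small $\varepsilon$,
$$
|c_\varepsilon-c|\le\eta_\varepsilon/t,\qquad D_x^2c_\varepsilon\le (C/t)\,I,
$$
where $\eta_\varepsilon\to0$ as $\varepsilon\to0$. The first two $x$-derivatives of $\log k_\varepsilon$ are $O((\varepsilon t)^{-2})$. □

*Proof.* By scaling, it suffices to study $k$ as $t\to0$. We use two standard bounds. For $z\in\Omega$ and $u\le1$,
$$
k(z;y,u)\le Cu^{-(d+1)/2}e^{-|z-y|^2/(Cu)}\tag{4}
$$
by [23, Thm. IV.16.3]. If a ball $B(z_0,r)\subset\Omega$ touches $\partial K$ at $y$, then $k$ dominates the exit density of that ball at $y$. The Gaussian lower bound for the ball [24] gives
$$
k(z;y,u)\ge C^{-1}r^{-d-1}e^{-Cr^2/u}\qquad\text{for }|z-z_0|\le r/2,\ u\le r^2.\tag{5}
$$

For small $r$, the Markov property gives
$$
k(x;y,t)=\mathbb E_x\big[k(W_{(1-r)t};y,rt);\ T>(1-r)t\big].
$$
Split the expectation according to whether $|W_{(1-r)t}-y|\le r^{1/4}$. Then (4) and Schilder's upper bound yield
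$$
\limsup_{t\to0} t\log k\le\max\big\{-\tfrac12(L-Cr^{1/4})^2,\ -r^{-1/2}/C\big\}.
$$
Next, restrict the expectation to paths that stay in $\Omega$ and end in $B(z_0,r/2)$. Then (5) and Schilder's lower bound yield
$$
\liminf_{t\to0} t\log k\ge-\frac{(L+Cr)^2}{2(1-r)}-Cr .
$$
Both bounds also hold along convergent sequences of pairs $(x,y)$. Letting $r\to0$ shows that $-t\log k\to L^2/2$ uniformly.

For the derivatives, fix $B=B(x_0,2r)\Subset\Omega$, a small time $t_0$, and $\delta\in(0,1)$. Let $\tilde k$ solve the heat equation in $\mathbb R^d$ from time $(1-\delta)t_0$, with initial value $k\mathbf 1_B$. By (4), the functions $k$ and $\tilde k$ are uniformly bounded on $B\times[(1-\delta)t_0,t_0]$. They agree initially, so
$$
|k-\tilde k|\le Ce^{-r^2/(C\delta t_0)}\qquad\text{on }B(x_0,3r/2).
$$
Interior parabolic estimates give the same bound, up to a power of $t_0$, for two $x$-derivatives on $B(x_0,r)$ at time $t_0$. We already know that $k\ge e^{-C/t_0}$ there. Hence, for a small fixed $\delta$, $\log k-\log\tilde k\to0$ in $C^2$ as $t_0\to0$. Finally, $\tilde k$ is a mixture of Gaussians with centers in $B$. Thus $D^2\log\tilde k\ge-I/(\delta t_0)$, and the first two derivatives of $\log\tilde k$ are $O(t_0^{-2})$. ∎

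As in [1], disintegration over $(X_0,X_T,T)$ reduces Problem IV.1 to minimizing
$$
\int c_\varepsilon\,d\pi+\varepsilon\,\mathbb D(\pi\,\|\,\mu\otimes\nu)+\varepsilon\int\log\nu\,d\nu\tag{6}
$$
over couplings $\pi$. For small $\varepsilon$ we have $c_\varepsilon\in L^1(\mu\otimes\nu)$. Hence (6) has a unique minimizer $\pi_\varepsilon$, and it has the form $f_\varepsilon(x)k_\varepsilon(x,Y)g_\varepsilon(Y)\mu(x)$ [25]. The optimal law is
$$
P_\varepsilon=f_\varepsilon(X_0)\,g_\varepsilon(X_T,T)\,R_\varepsilon,
$$
where $g_\varepsilon=0$ if $T>\tau$. This is a Doob transform. It is therefore Markov, with state feedback
$$
u_\varepsilon=\varepsilon\nabla\log h_\varepsilon,\qquad h_\varepsilon(s,x)=\int_{\{t>s\}}k_\varepsilon\big(x,(y,t-s)\big)\,g_\varepsilon(Y)\,dY .
$$

### B. Passing to the Limit

**Theorem IV.1.** For any target $K$ and admissible $\mu,\nu$, we have $\varepsilon\,\mathbb D(P_\varepsilon\|R_\varepsilon)\to\mathcal W$ as $\varepsilon\to0$. Moreover, if $x_\varepsilon\to x\in U$, then $\operatorname{dist}\big(u_\varepsilon(0,x_\varepsilon),\mathcal V(x)\big)\to0$. □

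*Proof.* Since $c\le C/t$ and the marginals are fixed, $\int c\,d\pi$ is weakly continuous on the set of couplings. By block approximation [26], couplings with $\mathbb D(\pi\|\mu\otimes\nu)<\infty$ are dense. Proposition IV.1 now shows that the minimum of (6) tends to $\mathcal W$, and that every limit point of $\pi_\varepsilon$ is optimal. We argue along a subsequence with $\pi_\varepsilon\to\pi$.

Write $h=h_\varepsilon(0,\cdot)$. Let $\kappa_x=k_\varepsilon(x,\cdot)g_\varepsilon/h(x)$ be the conditional law of $Y$ given $x$. Suppose $(z,Y_0)\in\operatorname{spt}\pi$, and let $O$ be a compact neighborhood of $Y_0$. Any fixed neighborhood of $z$ contains, for small $\varepsilon$, a point $z_\varepsilon$ with $h(z_\varepsilon)<\infty$ and $\kappa_{z_\varepsilon}(O)\ge b$. For such a point,
$$
h(x)\ge b\,h(z_\varepsilon)\inf_{Y\in O}\frac{k_\varepsilon(x,Y)}{k_\varepsilon(z_\varepsilon,Y)}\qquad\text{for all }x\in U.\tag{7}
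$$

Fix $B(x_0,4r)\subset U$. Choose such a point $z_{i,\varepsilon}$ in each ball $B_i$ of (2), and put $H=\max_ih(z_{i,\varepsilon})$. By (7), $h\ge e^{-C/\varepsilon}H$. By (2), for $x\in B(x_0,r)$,
$$
e^{b/(\varepsilon t)}k_\varepsilon(x,Y)\le\sum_ik_\varepsilon(z_{i,\varepsilon},Y).
$$
It follows that $h(x)\le NH$ and $\int e^{b/(\varepsilon t)}d\kappa_x\le Ne^{C/\varepsilon}$. Jensen's inequality gives $\int t^{-1}d\kappa_x\le C$. The same domination allows differentiation under the integral. Thus the functions $\varphi_\varepsilon=-\varepsilon\log(h/H)$ are uniformly bounded on $B(x_0,r)$, and
$$
D^2\varphi_\varepsilon=\int D^2_xc_\varepsilon\,d\kappa_x-\varepsilon^{-1}\operatorname{Cov}_{\kappa_x}(\nabla_xc_\varepsilon)\le CI .
$$

A further subsequence converges locally uniformly to a semiconcave function $\tilde\varphi$. Shrinking the neighborhoods in (7) gives
$$
\tilde\varphi(x)-\tilde\varphi(z)\le c(x,Y_0)-c(z,Y_0)
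$$
for $x,z\in B(x_0,r)$ and $(z,Y_0)\in\operatorname{spt}\pi$. By (1), $\nabla\tilde\varphi=-v$ almost everywhere, so $\tilde\varphi-\varphi$ is constant. Gradients of convergent, uniformly semiconcave functions are locally bounded and accumulate in the superdifferential of the limit. Since $u_\varepsilon(0,\cdot)=-\nabla\varphi_\varepsilon$, the theorem follows. ∎

It remains to decide when $\mathcal V$ is single-valued.

## V. Strongly Convex Targets

In this section $K$ is strongly convex and $\mu,\nu$ are admissible.

### A. Unrolling Shortest Paths

We say that $x$ *sees* $y\in\partial K$ if $(x-y)\cdot n(y)\ge0$, and sees it *directly* if the inequality is strict. If $x$ sees $y$, the shortest path is the segment. Otherwise a shortest path is a segment followed by a geodesic of $\partial K$, because projection onto $K$ shortens any arc that leaves the surface and returns to it. The junction is $C^1$ [27].

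Choose a shortest path from $x$ to $y$, and let $e$ be its unit tangent at $y$. The *unrolled point* of $(x,y)$ is
$$
x^*=y-L(x,y)\,e .
$$
Either $x^*=x$, or $x^*$ lies in the tangent plane at $y$. In both cases $(x^*-y)\cdot n(y)\ge0$.

**Proposition V.1.** For $x\in\overline U$ and $y,p\in\partial K$, the unrolled point of $(x,y)$ satisfies
$$
L(x,p)^2\le|x^*-p|^2+C|p-y|^3,\tag{8}
$$
with equality at $p=y$. □

*Proof.* We may assume that $|p-y|$ is small.

Suppose first that $x$ sees $y$. If $x$ also sees $p$, there is nothing to prove. Otherwise the segment $[x,p]$ enters $K$ at a point $q\ne p$. Since $(y-x)\cdot n(y)\le0$, we have $(p-x)\cdot n(p)\le C|p-y|$. Strong convexity gives
$$
b|p-q|^2\le(p-q)\cdot n(p)\le C|p-q|\,|p-y|,
$$
so $|p-q|\le C|p-y|$. Replacing the chord $[q,p]$ by a geodesic of $\partial K$ adds at most $C|p-q|^3$ to the length. This proves (8).

Now suppose that $x$ does not see $y$. Parametrize the path $\gamma$ on $[0,1]$ with constant speed $D=L(x,y)$. It meets $K$ at a point $q=\gamma(\sigma_0)$, where $\sigma_0\ge b$. Write $p=\exp_y\zeta$, with $\exp$ the exponential map of $\partial K$. Let $\zeta_\sigma$ be the parallel transport of $\zeta$ along $\gamma$, and put
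$$
\tilde\gamma(\sigma)=\exp_{\gamma(\sigma)}(\sigma\zeta_\sigma),\qquad\sigma_0\le\sigma\le1 .
$$
The Jacobi equation and the nonnegative sectional curvature of $\partial K$ give
$$
|\dot{\tilde\gamma}|^2=|\dot\gamma+\zeta_\sigma|^2-\sigma^2\langle \mathrm{Rm}(\dot\gamma,\zeta_\sigma)\zeta_\sigma,\dot\gamma\rangle+O(|\zeta|^3)\le|De+\zeta|^2+C|\zeta|^3 .
$$
In $\mathbb R^d$, the second-order term of the exponential map is normal to $\partial K$. The vectors $q-x=\sigma_0\dot\gamma(\sigma_0)$ and $y-x^*=De$ are tangent at $q$ and $y$, respectively. Therefore
$$
|\tilde\gamma(\sigma_0)-x|^2=\sigma_0^2|De+\zeta|^2+O(|\zeta|^3),\qquad |p-x^*|^2=|De+\zeta|^2+O(|\zeta|^3).
$$
Since $x$ sees $q$, the first case bounds $L(x,\tilde\gamma(\sigma_0))$. Adding the energies of the two pieces, we get
$$
L(x,p)^2\le\frac{L(x,\tilde\gamma(\sigma_0))^2}{\sigma_0}+\int_{\sigma_0}^1|\dot{\tilde\gamma}|^2d\sigma\le|De+\zeta|^2+C|\zeta|^3,
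$$
which proves (8). ∎

**Proposition V.2.** For almost every $Y=(y,t)$, a contact of $Y$ that sees $y$ directly is the only contact of $Y$. □

*Proof.* Let $\psi$ be differentiable at $Y$, with $t<\tau$, and let $x$ be any contact of $Y$. By (8), $\psi$ has the same differential at $Y$ as the function $(y,t)\mapsto|x^*-y|^2/(2t)$, with $x^*$ held fixed. This differential determines the length and the tangential part of $x^*-y$. The normal part is nonnegative, so all contacts have the same unrolled point. If one contact sees $y$ directly, this point lies strictly above the tangent plane. Every contact then coincides with it. ∎

### B. A Global Concavity Property

Fix $x_0\in U$. Let $\Gamma$ be the cone of velocities $v$ for which the ray $x_0+tv$, $t>0$, meets $K$. Let $1/s(v)$ be the first time at which it does, and put
$$
Y(v)=\big(x_0+v/s(v),\ 1/s(v)\big).
$$
The set $\{(v,s):s>0,\ x_0+v/s\in K\}$ is a convex cone. Hence $\Gamma$ is convex and $s$ is concave. The function $s$ is also upper semicontinuous, so it is continuous on segments.

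**Proposition V.3.** Let $v_0,v_1\in\Gamma$ and $v_\theta=(1-\theta)v_0+\theta v_1$. For every $x\in\overline U$, the function
$$
f(\theta)=c(x,Y(v_\theta))-c(x_0,Y(v_\theta))
$$
is concave on $[0,1]$. If $v_0$ and $v_1$ are not parallel, there is $b>0$, independent of $x$, such that
$$
f(\theta)\ge(1-\theta)f(0)+\theta f(1)+b|x-x_0|^2\qquad\text{for }\tfrac13\le\theta\le\tfrac23.\tag{9}
$$
□

*Proof.* Write $Y(v_\theta)=(y_\theta,1/s_\theta)$. If $v_0$ and $v_1$ are parallel, then $y_\theta$ is constant and $f$ is affine.

Otherwise, for $0<\theta<1$, the ray with velocity $v_\theta$ crosses the open chord $(y_0,y_1)$. So it enters $K$ transversally. Thus $y_\theta$ and $s_\theta$ are smooth in $\theta$, and $\dot y_\theta\neq0$. Differentiate $s_\theta(y_\theta-x_0)=v_\theta$ twice and take the normal component. With $\mathrm{II}>0$ the second fundamental form, this gives
$$
\ddot s_\theta=-\frac{s_\theta\,\mathrm{II}(\dot y_\theta,\dot y_\theta)}{(x_0-y_\theta)\cdot n(y_\theta)}<0 .\tag{10}
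$$

Fix $\bar\theta\in(0,1)$. Let $x^*$ be the unrolled point of $(x,y_{\bar\theta})$, and put $\xi=x^*-x_0$. By (8),
$$
f(\theta)\le\tfrac12s_\theta|\xi|^2-\xi\cdot v_\theta+O(|\theta-\bar\theta|^3),
$$
with equality at $\bar\theta$. So the continuous function $f$ has, at every $\bar\theta$, a $C^2$ upper support with second derivative $\frac12\ddot s_{\bar\theta}|\xi|^2\le0$. This proves concavity.

For $\bar\theta\in[\frac14,\frac34]$, the point $x_0$ is at distance at least $b$ from the tangent plane at $y_{\bar\theta}$. Either $x^*=x$ or $x^*$ lies in that plane. Since $U$ is bounded, $|\xi|\ge b|x-x_0|$ in both cases. The upper supports thus have second derivative at most $-b|x-x_0|^2$ on this interval. The one-dimensional maximum principle gives (9). ∎

**Proposition V.4.** If $v\in\mathcal V(x_0)$, then $v\in\Gamma$, and $Y(v)$ belongs to $\Sigma$ and is a contact of $x_0$. □

*Proof.* First let $v$ be a launch velocity to a contact $Y$. The corresponding path first touches $K$ at $Y(v)$. Appending its remaining part to a shortest path from $x$ gives
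$$
c(x,Y)-c(x_0,Y)\le c(x,Y(v))-c(x_0,Y(v)).
$$
By (3), $Y(v)$ is a contact. The set of $v\in\Gamma$ for which $s(v)\ge1/\tau$ and $Y(v)$ satisfies (3) is convex, by the concavity of $s$ and Proposition V.3. Proposition III.1 completes the proof. ∎

### C. Excluding Jumps I: The Direction of Launch

**Proposition V.5.** There is a continuous unit vector field $e$ on $U$ such that $\mathcal V(x)$ consists of positive multiples of $e(x)$ for every $x\in U$. □

*Proof.* Suppose $v_0,v_1\in\mathcal V(x_0)$ are not parallel. The points $Y_\theta=Y(v_\theta)$, $\frac13\le\theta\le\frac23$, form a smooth arc. By (10), this arc lies in $\partial K\times(0,\tau)$. Proposition V.4, (3) and (9) give
$$
\varphi(x)-\varphi(x_0)\le c(x,Y_\theta)-c(x_0,Y_\theta)-b|x-x_0|^2\qquad\text{for }x\in\overline U .
$$
Let $Y$ be within a small distance $r$ of some $Y_\theta$, and let $x$ be a contact of $Y$. Then $\varphi(x)-\varphi(x_0)\ge c(x,Y)-c(x_0,Y)$, and so
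$$
b|x-x_0|^2\le[c(x,Y_\theta)-c(x,Y)]-[c(x_0,Y_\theta)-c(x_0,Y)].
$$
The right side is at most $Cr$, so $x$ is close to $x_0$. Since $x_0$ sees the whole arc directly, $c$ is smooth at the points involved. The right side is therefore at most $Cr|x-x_0|$, and $|x-x_0|\le Cr$.

The $r$-neighborhood of the arc has $\nu$-mass at least $br^{d-1}$. Its contacts lie in a ball of $\mu$-mass at most $Cr^d$. For small $r$, this contradicts mass balance.

So $\mathcal V(x)$ has a single direction. Its elements have length at least $\operatorname{dist}(x,K)/\tau$, and continuity follows from the closed graph of $\mathcal V$. ∎

Let $U_{\rm dir}$ be the set of $x\in U$ for which the ray in direction $e(x)$ enters $K$ transversally. It is open. At the other points of $U$ the ray *grazes* $K$.

### D. Excluding Jumps II: The Speed of Direct Arrivals

**Proposition V.6.** The map $\mathcal V$ is single-valued on $U_{\rm dir}$. Each $x\in U_{\rm dir}$ has exactly one contact $\mathsf Y(x)$, and $\mathsf Y$ is a homeomorphism of $U_{\rm dir}$ onto an open subset of $\partial K\times(0,\tau)$. □

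*Proof.* Let $x_0\in U_{\rm dir}$. A shortest path that meets $K$ transversally ends there. So the contacts of $x_0$ are the points $(y_0,t)$ with $t_1\le t\le t_0$, for a single $y_0$. Put $a=1/t_1-1/t_0$. We must show that $a=0$.

*Step 0: coordinates.* Take $y_0=0$ and $n(y_0)=e_d$. Near $0$ the surface is $y_d=-g(y')$, with $g(y')\asymp|y'|^2$. Following Section II, use near $x_0$ the coordinates
$$
Z=\big(x'-x_0',\ (|x_0|^2-|x|^2)/2\big).
$$
The function $x_d=(|x_0|^2-2Z_d-|Z'+x_0'|^2)^{1/2}$ has negative definite Hessian in $Z$. Hence
$$
x_{0,d}-x_d=\lambda\cdot Z+F(Z)
$$
for some vector $\lambda$, where $F(0)=0$, $\nabla F(0)=0$ and $D^2F>0$. Put
$$
G=g(y')/t,\qquad P=\big(y'/t,\ 1/t-1/t_0\big)+G\lambda .
$$
The map $Y\mapsto P$ is a diffeomorphism from a neighborhood of the contacts of $x_0$ in $\partial K\times(0,\infty)$ onto a neighborhood $\mathcal N$ of the segment $[0,a]e_d$. On $\mathcal N$ we have $G\asymp|P'|^2$. Define
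$$
w(Z)=\varphi(x_0)-\varphi(x)-Z_d/t_0,
$$
$$
m_P(Z)=c(x_0,Y)-c(x,Y)-Z_d/t_0=P\cdot Z+G\,F(Z).
$$

Let $\mathbb B$ be a small closed ball about $Z=0$. All contacts of points of $\mathbb B$ have $P\in\mathcal N$. If $P$ is a contact of $Z$, then $w-m_P$ is minimal at $Z$. Each $m_P$ is convex, so $w$ is convex on $\mathbb B$. Since $\partial w(0)=[0,a]e_d$,
$$
w(Z)\ge aZ_d^+,\qquad w(Z)=aZ_d^++o(|Z|).\tag{11}
$$
Mass balance gives two comparisons of Lebesgue measures.

(A) If all contacts of the points of $E\subset\mathbb B$ lie in a set $\mathcal P$, then $|E|\le C|\mathcal P|$.

(B) If, for every $P\in\mathcal P\subset\mathcal N$, the function $w-m_P$ has a local minimum at a point of $E\subset\operatorname{int}\mathbb B$, then $|\mathcal P|\le C|E|$.

To see (B), note that a local minimum at $x$ gives $(y-x)/t\in\mathcal V(x)$. By Proposition V.4, $Y$ lies in $\Sigma$ and is a contact of $x$. By Proposition V.2, almost every such $Y$ has no other contact.

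We call $e_d$ vertical, and write $\operatorname{pr}$ for the projection onto $\{Z_d=0\}$. By Steiner symmetrization, a convex body $S$ containing a vertical segment of length $\sigma$ satisfies
$$
|S|\ge d^{-1}\sigma\,|\operatorname{pr}S| .\tag{12}
$$

*Step 1: a volume bound.* Let $S\subset\mathbb B$ be a convex body of diameter $\ell$ that contains $0$. Suppose $|w-A|\le2h$ on $S$, where $h>0$ and $A$ is affine with gradient $\alpha e_d$. Put
$$
\mathcal Q=\big\{Q:\ |Q\cdot W|\le h\text{ for all }W\in S-S,\quad|Q'|\le\sqrt h/\ell\big\}.
$$
We claim that, with $C$ independent of $S$, $A$ and $h$,
$$
|S|\le C|\mathcal Q|,\qquad|S|\le Ch^{d/2}.\tag{13}
$$

Let $S_{1/2}$ be $S$ shrunk by one half about its centroid. By Minkowski's centroid inequality, $Z\pm W\in S$ whenever $Z\in S_{1/2}$ and $W\in(S-S)/(2d+2)$. Let $P$ be a contact of such a $Z$. Up to an additive constant, $m_P$ touches $w$ from below at $Z$. Evaluating at $Z\pm W$ gives
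$$
\big|(P+G\nabla F(Z)-\alpha e_d)\cdot W\big|+bG|W|^2\le4h .
$$
Taking $|W|$ maximal gives $G\ell^2\le Ch$. Hence $|P'|\le C\sqrt h/\ell$. Since $|Z|\le\ell$, we also get $|G\nabla F(Z)\cdot W|\le Ch$. Therefore $P\in\alpha e_d+C\mathcal Q$, and (A) gives the first inequality in (13). The Blaschke–Santaló inequality gives $|\mathcal Q|\le Ch^d/|S|$, and the second inequality follows.

*Step 2: $w$ vanishes only at $0$.* Otherwise $w=0$ on a segment $[0,2z]\subset\operatorname{int}\mathbb B$ with $z\neq0$. Let $W$ be small and horizontal, and let $m=m_P+\text{const}$ touch $w$ from below at $z+W$. Since $m\le0$ at $0$ and at $2z$, we have $m(z)\le-bG|z|^2$. By convexity of $m$,
$$
w(z+W)\le m(z)+\nabla m(z+W)\cdot W\le-b|P'|^2|z|^2+C|P'||W|\le C|W|^2/|z|^2 .
$$
So the set $S=\{Z\in\mathbb B:w\le h\}$ contains $[0,2z]$ and a horizontal $(d-1)$-disc of radius $b\sqrt h$ about $z$. By (11), it also contains a vertical segment of length $\sigma_h$, where $\sigma_h/h\to\infty$ as $h\to0$.

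If $z'\ne0$, then (12) gives $|S|\ge b\,h^{(d-2)/2}\sigma_h$. If $z'=0$, it gives $|S|\ge b\,h^{(d-1)/2}$. Both contradict (13) as $h\to0$.

*Step 3: $a=0$.* Suppose $a>0$, and fix $\alpha\in(0,a/4)$. For small $h$, let
$$
A=\alpha Z_d+h,\qquad S=\{Z\in\mathbb B:w\le A\}.
$$
By (11), on $S$ we have $Z_d\le2h/a$ and $0\le w\le A\le2h$. By Step 2, $S$ shrinks to $\{0\}$ as $h\to0$. So $w=A$ on $\partial S$.

Again by (11), $S$ contains the point $-\frac{h}{2\alpha}e_d$. It also contains a horizontal disc about $0$ whose radius, divided by $h$, tends to infinity. Thus every $Q$ in the set $\mathcal Q$ of Step 1 has $|Q_d|\le2\alpha$, and $|Q'|\to0$ uniformly as $h\to0$. For $\delta\le\frac14$ and small $h$, the set
$$
\mathcal P=\alpha e_d+\operatorname{conv}\big(\delta\mathcal Q\cup\{\tfrac a8e_d\}\big)
$$
is therefore contained in $\mathcal N$.

For $P\in\mathcal P$ we have $G\le C\delta^2h/\ell^2$, while $F\le C\ell^2$ on $S$. Hence, on $S$,
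$$
m_P\le\alpha Z_d+h/4+C\delta^2h\le A-h/2,
$$
provided $\delta$ is small. This choice of $\delta$ does not depend on $\alpha$ or $h$. So $w-m_P$ is at least $h/2$ on $\partial S$ and vanishes at $0$. It has a local minimum inside $S$. By (B) and (13),
$$
|\mathcal P|\le C|S|\le C|\mathcal Q| .
$$
On the other hand, (12) and the bound $|\mathcal Q|\le4\alpha|\operatorname{pr}\mathcal Q|$ give $|\mathcal P|\ge b(a/\alpha)|\mathcal Q|$. Thus $a\le C\alpha$, with $C$ independent of $\alpha$. This is false for small $\alpha$.

*Step 4: the landing map.* We have shown that $\mathsf Y$ is single-valued, so it is continuous. By Step 2, for small $P$ the minimum of $w-m_P$ is attained near $0$. As in (B), every $Y\in\partial K\times(0,\infty)$ near $\mathsf Y(x_0)$ then lies in $\Sigma$ and is the contact of a point near $x_0$. Hence $\mathsf Y$ is open and $t_0<\tau$. If two points of $U_{\rm dir}$ had the same image, all nearby $Y$ would have two contacts that see $y$ directly. This contradicts Proposition V.2. ∎

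### E. Excluding Jumps III: The Speed of Grazing Arrivals

**Proposition V.7.** If $d\le3$, then $\mathcal V$ is also single-valued on $U\setminus U_{\rm dir}$. □

*Proof.* Let the ray from $x_0$ in direction $e=e(x_0)$ graze $K$ at $p=x_0+\rho e$. Suppose $\mathcal V(x_0)$ is not a single point. By Proposition V.4, $(p,1/s)$ is a contact of $x_0$ for all $s$ in an interval $[s_0,s_1]$ with $s_0<s_1$.

For small $r$, let $\mathcal T_r$ be the set of points $Y=(y,1/s)$ such that

- $s$ lies in the middle third of $[s_0,s_1]$;
- $y\in\partial K$ is near $p$, with $-2r\le(y-p)\cdot e\le-r$;
- the component of $y-p$ orthogonal to $e$ and $n(p)$ has length at most $r^2$.

Then
$$
\nu(\mathcal T_r)\ge b\,r^{2d-3}.\tag{14}
$$
For such $y$ we have $y-x_0=\rho'e+\zeta$, with $r\le\rho-\rho'\le2r$ and $|\zeta|\le Cr^2$.

Let $x$ be a contact of $Y\in\mathcal T_r$, and let $x^*$ be the unrolled point of $(x,y)$. Put
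$$
\xi=x^*-x_0,\qquad\Lambda=\tfrac12\big(L(x,p)^2-\rho^2\big),\qquad s'=s\rho'/\rho .
$$
For small $r$, the number $s'$ stays away from $s_0$ and $s_1$. Applying (3) at $x$ and at $x_0$ gives
$$
c(x,Y)-c(x_0,Y)\le\varphi(x)-\varphi(x_0)\le\min(s_0\Lambda,s_1\Lambda)\le s'\Lambda-b|\Lambda| .
$$
Applying (8) to the pairs $(x_0,p)$ and $(x,y)$ gives
$$
c(x,Y)-c(x_0,Y)\ge s\big(\tfrac12|\xi|^2-\rho'e\cdot\xi-\zeta\cdot\xi\big)-Cr^3,
$$
$$
\Lambda\le\tfrac12|\xi|^2-\rho\,e\cdot\xi+Cr^3 .
$$
When we combine these three inequalities, the terms in $e\cdot\xi$ cancel, because $s\rho'=s'\rho$. Since $s-s'\ge br$, we obtain
$$
br|\xi|^2+b|\Lambda|\le Cr^2|\xi|+Cr^3 .
$$
Consequently,
$$
|x^*-x_0|\le Cr,\qquad|L(x,p)-\rho|\le Cr^3 .\tag{15}
$$

Let $\gamma$ be the unit-speed geodesic of $\partial K$ with $\gamma(0)=p$ and $\dot\gamma(0)=e$. Consider its involute through $x_0$,
$$
\mathcal I=\{\gamma(-\sigma)-(\rho-\sigma)\dot\gamma(-\sigma):0\le\sigma\le\rho\}.
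$$
The first bound in (15) places $x$ within $Cr$ of $\mathcal I$. This is clear if $x=x^*$. Otherwise $x$ is given by the same formula, with $(p,e,\rho)$ replaced by $\big(y,\frac{y-x^*}{|y-x^*|},|y-x^*|\big)$. These data differ by $O(r)$, and geodesics depend smoothly on their initial data. So the contacts of $\mathcal T_r$ are covered by $C/r$ balls of radius $R=Cr$ centered in $\overline U$.

We now use the second bound in (15). Near $\overline U$, the function $u=L(\cdot,p)-\rho$ is semiconcave, with $|\nabla u|=1$ almost everywhere. So $\Delta u$ is a measure bounded above by $C\,dx$. Testing it against a cutoff function shows that $|\Delta u|(B_{2R})\le CR^{d-1}$. Let $\chi$ be a cutoff equal to $1$ on $B_R$ and supported in $B_{2R}$. Let $u_\delta$ be $u$ truncated at $\pm\delta$. Then
$$
|B_R\cap\{|u|<\delta\}|\le\int\chi\,\nabla u_\delta\cdot\nabla u=-\int u_\delta\,\nabla\chi\cdot\nabla u-\int\chi u_\delta\,d\Delta u\le C\delta R^{d-1}.
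$$
Take $\delta=Cr^3$ and sum over the balls. The contacts of $\mathcal T_r$ lie in a set of $\mu$-mass at most $Cr^{d+1}$. For $d\le3$ we have $2d-3<d+1$, so (14) contradicts mass balance as $r\to0$. ∎

### F. Continuity of the Control

We can now state the central result.

**Theorem V.1.** Let $K\subset\mathbb R^d$ be smooth and strongly convex, and let $\mu,\nu$ be admissible.

1. If $d\in\{2,3\}$, the noiseless control $v$ is continuous on all of $U$. The Schrödinger feedback $u_\varepsilon(0,\cdot)$ converges to $v$ locally uniformly in $U$.
2. For every $d\ge2$, the direction $v/|v|$ extends to a continuous field $e$ on $U$. The direction of $u_\varepsilon(0,\cdot)$ converges to $e$ locally uniformly in $U$.
3. For every $d\ge2$, $v$ is continuous on $U_{\rm dir}$, and $u_\varepsilon(0,\cdot)\to v$ locally uniformly there. On this set every optimal plan is induced by the map $\mathsf Y$, which is a homeomorphism onto an open subset of $\partial K\times(0,\tau)$. □

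*Proof.* The statements on $v$, $e$ and $\mathsf Y$ are Propositions V.5–V.7. By Theorem IV.1, $u_\varepsilon(0,x_\varepsilon)$ approaches $\mathcal V(x)$ whenever $x_\varepsilon\to x$. Its direction therefore tends to $e(x)$, and it tends to $v(x)$ wherever $\mathcal V$ is single-valued. Convergence along all convergent sequences to a continuous limit is locally uniform. ∎

**Remark V.1.** Grazing launches are not exceptional. Suppose part of $\partial K$ is seen from no point of $\overline U$, as happens when $U$ is a small ball. That part is open, so it carries positive arrival mass, and only grazing paths reach it. Hence $\mu(U\setminus U_{\rm dir})>0$. □

## VI. Examples on Non-Convex Targets

We return to the valley of Section II. Every non-convex target contains one, and it forces a jump for suitable data.

**Theorem VI.1.** Let $d\ge2$, and suppose that $K$ is not convex. There are admissible data, with $\mu$ uniform on a ball $U$ and $\nu$ smooth and positive on $\Sigma$, such that $v/|v|$ has no continuous version on the concentric ball $U'$ of half the radius. For these data,
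$$
\sup_{U'}|\nabla u_\varepsilon(0,\cdot)|\to\infty\qquad\text{as }\varepsilon\to0 .
$$
□

*Proof.* A closed, connected, locally convex set is convex, by the Tietze–Nakajima theorem. So $\partial K$ has a negative principal curvature somewhere. Near that point, choose coordinates in which $\Omega=\{x_d>q(x')\}$, with $q(0)=0$, $\nabla q(0)=0$ and $\partial_{11}q(0)>0$. Take $0<\delta\ll\rho\ll1$, and put
$$
U=B(\rho e_d,\delta/2),\qquad y_\pm=(\pm\delta e_1,\,q(\pm\delta e_1)),\qquad Y_\pm=(y_\pm,t_*),\qquad t_*=\tau/2 .
$$
The open chord $(y_-,y_+)$ lies above the graph, and segments from the chord to $U$ are nearly vertical. Hence, for $x\in\overline U$, the triangle with vertices $x,y_-,y_+$ meets $K$ only at $y_\pm$.

Let $\nu_j$ be smooth positive admissible densities that converge weakly to $\frac12(\delta_{Y_-}+\delta_{Y_+})$, with $\int t^{-1}d\nu_j$ bounded. By stability [20, Thm. 5.20], the corresponding optimal plans $\pi_j$ converge to the unique optimal plan $\pi$ of the limit problem. Let $H$ be the hyperplane through the center of $U$ orthogonal to $y_+-y_-$. It divides $\overline U$ into closed halves $U_\pm$, and $\pi$ sends $U_\pm$ to $Y_\pm$.

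Suppose that, for every $j$, the direction of launch for $\nu_j$ has a continuous version $e^j$ on $U'$. By approximation, each $x\in U'$ then has a contact with launch direction $e^j(x)$.

Let $x_j\to\bar x\in U'$. Let $Y_j$ be such a contact of $x_j$, with launch velocity $v_j$. By (3),
$$
c(x,Y_j)-c(x_j,Y_j)\ge c(x,Y')-c(x_j,Y')\qquad\text{for all }(x,Y')\in\operatorname{spt}\pi_j .
$$
Every point of $\operatorname{spt}\pi$ is a limit of points of $\operatorname{spt}\pi_j$. Taking $x$ in the balls of (2) and $Y'$ near $Y_\pm$ shows that the times of the $Y_j$ stay away from zero. Along a subsequence, $Y_j\to\bar Y$ and $v_j\to\bar v$, where $\bar v$ is a launch velocity of $(\bar x,\bar Y)$.

Put $v_\pm=(y_\pm-\bar x)/t_*$. Passing to the limit and using (1), we obtain
$$
(\bar v-v_\pm)\cdot\xi\le\frac12\Big(\frac1{t'}-\frac1{t_*}\Big)|\xi|^2\tag{16}
$$
for small $\xi$ with $\bar x+\xi\in U_\pm$. This holds for any $t'>0$ such that $\bar x+[0,t']\bar v\subset\Omega$.

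If $\bar x$ is interior to $U_\pm$, then (16) gives $\bar v=v_\pm$, whose first component has sign $\pm$. Fix points $x^\pm\in U'$ interior to $U_\pm$. For large $j$, the first component of $e^j$ has opposite signs at these two points. By continuity, it vanishes at some $x_j\in[x^-,x^+]$.

Apply the preceding argument to a convergent subsequence of these $x_j$. The first component of $\bar v$ is zero, so $\bar x\in H$. The first-order terms of (16) give $\bar v\in[v_-,v_+]$, and $\bar v$ is not an endpoint. Thus $\bar x+t_*\bar v$ lies on the open chord $(y_-,y_+)$, and we may take $t'>t_*$. For small $\xi\ne0$ parallel to $H$, the left side of (16) is zero and the right side is negative. This contradiction proves the first assertion for some $\nu=\nu_j$.

If the gains were bounded on $U'$ along a sequence $\varepsilon\to0$, Theorem IV.1 would give $v$ a Lipschitz version there. Since $|v|\ge b$, its direction would have a continuous version. ∎

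## VII. Concluding Remarks

For first-arrival marginals, the shape of the target governs the continuity of the noiseless launch control. In dimensions two and three, convexity is necessary for continuity under all admissible data, and strong convexity is sufficient. No geometric condition on the initial cloud is needed, and the far side of the target may carry any share of the mass.

Three questions remain open. We do not know what happens for convex targets whose curvature vanishes somewhere. For $d\ge4$, the volume comparison in Proposition V.7 is inconclusive, so a jump in speed along a grazing ray is not excluded. Finally, our particles have no inertia, and the corresponding question for a probe controlled through its acceleration is not addressed here.
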